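# Graceful Sequences Are Almost Optimal: The Additive Cost of Deciding Online in Binary Perpetual Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In binary perpetual voting, $n$ agents face a stream of YES/NO decisions. Gafni and Golan proposed the adaptive maxi-min-share (MMS) as an individual guarantee for this setting, and showed that for $n\ge7$ every deterministic online algorithm sometimes misses it. We determine by how many decisions, when the stream has unbounded length. The least worst-case shortfall of a deterministic online algorithm lies between $V_n-\frac{n-1}{2}$ and $V_n+\frac14$, for an explicit quantity $V_n=(1-o(1))2^{n-2}$. The upper bound is met by a graceful sequence, one of the per-type cyclic rules of Gafni and Golan. Moreover, any finite additive guarantees that a deterministic online algorithm gives to the individual agents are matched by a graceful sequence, up to $n^2$ decisions per agent. Finally, $(1+o(1))n^2$ bits of memory between decisions suffice for the upper bound, and deterministic finite-state algorithms need $(1-o(1))n^2$ bits even to keep the shortfall sublinear in the number of decisions.

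## 1 Introduction

A standing body, such as a parliament or a Decentralized Autonomous Organization, settles each proposal before it knows which proposals will follow. If it always sides with the majority, a large and stable minority may never get its way. Gafni and Golan (2024) address this with an individual entitlement, the *adaptive maxi-min-share*. An agent splits the decisions into $n$ bundles, an adversary hands one bundle to each agent, and every bundle is decided by its holder. The share is the number of decisions that the agent can ensure go her way.

For three agents, they meet this share online with a very simple rule. It keeps a counter for each way in which the agents can split, and rotates between the two sides in a fixed pattern. They call such rules *graceful sequences*. They also show that graceful sequences miss the share with four agents, and that all online algorithms miss it with seven or more.

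These results leave the size of the problem unknown. A body that is never more than a few decisions behind on anyone's entitlement is fair for most purposes. Is that achievable? A graceful sequence makes a separate rounding error on each of exponentially many splits. Can an algorithm that looks at the whole history make these errors cancel? We show that the answer to both questions is no.

### 1.1 Our Approach

We study the *loss* of an online algorithm, which is the largest amount by which an agent ever falls below her share. The algorithm is not told when the stream ends.

**Example 1.1 (Informal).** Let $n=5$, and suppose that agents $1,2$ repeatedly oppose agents $3,4,5$. After $0,1,2,3,4$ repetitions, the pair's proportional number of wins is $0,\frac25,\frac45,\frac65,\frac85$. These numbers are distinct modulo $1$, while the actual number of wins is an integer. So for every algorithm, the rounding error moves over an interval of length at least $\frac45$.

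Five agents can split into two nonempty sides in $15$ ways. If we always round in favor of the majority, an agent is charged at most $\frac45$ for each of the five splits in which she is in the minority. Her total charge is at most $4$.

We show that this naive accounting is essentially the truth. Give the agents weights. When the two sides of a split have equal weight, an adversary can repeat that split without changing the weighted total of the rounding errors. By moving the weights from one such tie to another, the adversary collects the errors of all the splits.

### 1.2 Our Results

Let $L_n$ be the least loss of a deterministic online algorithm for $n$ agents. Gafni and Golan show that $L_3=0$ and that $L_n\ge1$ for $n\ge7$. Define

$$V_n=\frac12\sum_{k=1}^{n-1}\binom nk\Big(1-\frac{\gcd(k,n)}{n}\Big)\frac{\min\{k,n-k\}}{n}.\tag{1}$$

In Section 3, we prove that $V_n-\frac{n-1}2\le L_n\le V_n+\frac14$, and that the term $\frac14$ can be dropped unless $n$ is a power of two. The upper bound comes from a graceful sequence. Hence $L_n=(1-o(1))2^{n-2}$, and no deterministic online algorithm improves on the best graceful sequence by $n/2$ decisions or more. As $L_n$ is an integer, we get the following values.

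| $n$ | 5 | 6 | 7 | 8 | 9 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Loss of every deterministic online algorithm is at least | 2 | 5 | 16 | 30 | 73 | 135 | 175,302 |
| Loss of a graceful sequence is at most | 4 | 6 | 18 | 33 | 76 | 139 | 175,311 |

The comparison also holds agent by agent. If a deterministic online algorithm keeps each agent $i$ within a finite amount $B_i$ of her share, then a graceful sequence keeps each agent $i$ within $B_i+n^2$. For even $n$, we also show that randomized algorithms almost surely incur a loss of $\Omega(2^n/\sqrt n)$ on an infinite i.i.d. stream of even splits.

In Section 4, we turn to memory. Gafni and Golan point out that the counters of a graceful sequence take exponential space. We obtain the same guarantee while storing $n^2+n\log_2n$ bits between decisions. The leading term is optimal among deterministic finite-state algorithms, even if they may lose $o(m)$ on $m$ decisions. The reason is that any such algorithm must, after a suitable history, behave like any given weighted majority rule.

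### 1.3 Related Work

*Perpetual Voting.* Lackner (2020) introduced perpetual voting, and Lackner and Maly (2023) study its quota axioms. Their quota is the Random Dictator Share defined below. For binary decisions, we determine exactly the smallest additive violation of this share that is achievable deterministically online, whenever $n$ is not a power of two. Kozachinskiy, Shen and Steifer (2025) bound the number of decisions that a voter loses, under a restriction on how often voters conflict. We place no restriction on preferences. Offline share guarantees for public decisions were studied by Conitzer, Freeman and Shah (2017).

*Balancing Games.* The closest technical work concerns the balancing games of Spencer (1977), in which one player presents a vector and the other adds or subtracts it. Bárány (1979) showed, for a finite set of pairwise non-parallel vectors, that the convex hull of a bounded region in which the second player can stay contains a translate of the zonotope generated by the vectors. Bárány and Lim (2025) extended this to unbounded regions, and solved the one-sided game with $\pm1$ vectors exactly. In voting terms, their game measures every agent against half of the decisions, and its value is about $2^{n-3}$ decisions. On even splits it coincides with the game for the Random Dictator Share, so their work already implies a bound of order $2^n/\sqrt n$ for that share.

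Lemma 3.2 below is a version of their geometric theorem for unequal steps. The idea of finishing by averaging over the coordinates is also theirs, and we use their coloring theorem to orient even splits. The new parts are the treatment of unequal steps, the passage to the non-additive MMS at a cost of only $\frac{n-1}2$, the agent-by-agent comparison with graceful sequences, and the memory bounds.

## 2 Preliminaries

Three proofs are deferred to the appendix.

There are $n\ge3$ agents. An *instance* is a matrix $M\in\{0,1\}^{n\times m}$ with $m\ge0$, whose $j$-th column lists the agents' preferences on decision $j$. The utility $u_i$ of agent $i$ is the number of decisions on which the outcome agrees with her.

**Definition 2.1 (Gafni and Golan 2024).** Given a partition $X_1,\dots,X_n$ of the decisions into possibly empty bundles, let $c_i(b,a)$ be the number of decisions in $X_b$ on which agents $i$ and $a$ agree. Let $A_i(a)$ be the total number of decisions on which they agree. The *adaptive maxi-min-share* and the *Random Dictator Share* are

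$$MMS_i=\max_{X_1,\dots,X_n}\ \min_{\sigma\in S_n}\ \sum_{b=1}^nc_i(b,\sigma(b)),\qquad RDS_i=\frac1n\sum_{a=1}^nA_i(a).$$

Averaging over the permutations $\sigma$ gives $MMS_i\le RDS_i$.

**Definition 2.2.** An algorithm is *online* if its $j$-th decision depends only on the first $j$ columns. Its *loss* is the supremum of $MMS_i-u_i$ over all instances and agents. We write $L_n$ for the least loss of a deterministic online algorithm.

Algorithms are deterministic everywhere except in Theorem 3.3. We write $M'\succeq M$ if $M'$ is obtained by appending zero or more columns to $M$.

### 2.1 Types and Deficits

A column splits the agents into two sides $\{S,\bar S\}$. This unordered pair is its *type*, and we also call it "type $S$". Let $\mathcal T$ be the set of the $2^{n-1}-1$ *contested* types, those with two nonempty sides. For a contested type $\tau=\{S,\bar S\}$, put

$$v_S=\mathbf 1_S-\mathbf 1_{\bar S}\in\{\pm1\}^n,\qquad \ell_\tau=1-\frac{\gcd(|S|,n)}n.$$

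The number $\ell_\tau$ is the same for both sides. It is the $\frac45$ of Example 1.1.

**Definition 2.3 (Gafni and Golan 2024).** A *graceful sequence* fixes, for each type, a list of $n$ winning sides. It decides the successive occurrences of that type by going through the list cyclically.

For a fixed algorithm, the *deficit vector* $D(M)\in\frac1n\mathbb Z^n$ has coordinates $D_i=RDS_i-u_i$. A decision of type $S$ adds $|S|/n$ to the Random Dictator Share of each member of $S$, and $1-|S|/n$ to that of every other agent. It therefore moves the deficit vector from $x$ to

$$x+\Big(\frac{|S|}n-y\Big)v_S,\tag{2}$$

where $y=1$ if $S$ wins and $y=0$ otherwise. We call these two points the *successors* of $x$ for that type. Following a consensus leaves $D$ unchanged.

### 2.2 Comparing the Two Shares

The Random Dictator Share is additive over decisions, and the MMS is not. Two lemmas let us pass from one to the other.

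**Lemma 2.1.** *For every instance and every agent $i$, we have $MMS_i\ge RDS_i-(n-1)^2$.*

Let $K=n^22^n$. An instance is *$i$-prepared* if it has at least $K$ decisions of type $\{i,a\}$ for every $a\ne i$. It is *$i$-padded* if it also has at least $K$ decisions of type $\{i\}$. Both properties survive appending columns.

**Lemma 2.2.** *If $n\ge5$ and the instance is $i$-padded, then $MMS_i\ge RDS_i-\frac{n-1}2$.*

## 3 The Loss of Adaptive MMS in the Online Setting

Let $\delta_n=\frac14$ if $n$ is a power of two, and $\delta_n=0$ otherwise.

**Theorem 3.1.** *For every $n\ge3$,*

$$V_n-\frac{n-1}2\ \le\ L_n\ \le\ V_n+\delta_n,$$

*and a graceful sequence has loss at most $V_n+\delta_n$. If loss is measured against $RDS_i$ instead, the least loss of a deterministic online algorithm lies in $[V_n,V_n+\delta_n]$. Moreover, $V_n=(1-O(n^{-1/2}))2^{n-2}$.*

We first check the estimate. Let $\kappa$ be binomial with parameters $n$ and $\frac12$. By (1),

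$$V_n=2^{n-2}\,E\Big[\Big(1-\frac{\gcd(\kappa,n)}n\Big)\Big(1-\frac{|2\kappa-n|}n\Big)\Big].$$

Since $\gcd(\kappa,n)$ divides $2\kappa-n$, it is at most $|2\kappa-n|$ unless $\kappa=n/2$. The estimate now follows from $E|2\kappa-n|\le\sqrt n$ and $\Pr[\kappa=n/2]=O(n^{-1/2})$.

### 3.1 Graceful Sequences

**Definition 3.1.** An *orientation* chooses a *favored* side of each contested type. The corresponding *oriented sequence* follows every consensus. For a contested type with favored side $S$, it lets $S$ win exactly $\lceil j|S|/n\rceil$ of the first $j$ occurrences, for every $j$.

This pattern has period $n$, so it defines a graceful sequence. For $n=3$, favoring the majority gives the per-type round-robin algorithm of Gafni and Golan.

**Lemma 3.1.** *On every instance, an oriented sequence satisfies $|D_i|<2^{n-1}$ and*

$$D_i\le\sum_{\tau\in\mathcal T:\ i\text{ is not on the favored side of }\tau}\ell_\tau.$$

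*Proof.* By (2), $j$ occurrences of a type $\tau$ with favored side $S$ contribute $-\big(\lceil j|S|/n\rceil-j|S|/n\big)v_S$ to $D$. The number in parentheses is a multiple of $\gcd(|S|,n)/n$ in $[0,1)$, so it lies in $[0,\ell_\tau]$. Sum over the types. ∎

For even splits, we use the following result.

**Fact 3.1 (Bárány and Lim 2025, Theorem 1.5).** *Let $n\ge4$ be even. The $\frac n2$-subsets of $[n]$ can be colored red and blue, with complementary sets colored differently, so that the following holds. If $n$ is not a power of two, every point lies in equally many red and blue sets. If $n$ is a power of two, every point lies in at most one more blue set than red sets.*

*Proof of the upper bounds in Theorem 3.1.* Favor the larger side of each uneven split, and the red side of each even split. For $k<n/2$, agent $i$ belongs to $\binom nk\frac kn$ minorities of size $k$. Their total in Lemma 3.1 equals the contribution of the terms $k$ and $n-k$ to (1).

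If $n$ is even, there are $T=\frac12\binom n{n/2}$ even splits, each with $\ell_\tau=\frac12$, and they contribute $T/4$ to (1). Agent $i$ is on the blue side of at most $T/2+2\delta_n$ of them. Altogether,

$$MMS_i-u_i\le D_i\le V_n+\delta_n.\qquad∎$$

### 3.2 Arbitrary Online Algorithms

For a weight vector $w\in\mathbb R^n_{\ge0}$, write $w(S)=\sum_{a\in S}w_a$. For $\mathcal U\subseteq\mathcal T$, define

$$\Phi_{\mathcal U}(w)=\sum_{\tau=\{S,\bar S\}\in\mathcal U}\ell_\tau\min\{w(S),w(\bar S)\},$$

and let $\Phi=\Phi_{\mathcal T}$. This function vanishes at every unit vector $e_i$. At the uniform weights $\bar w=\frac1n\mathbf 1$, we have $\Phi(\bar w)=V_n$.

A set $R\subseteq\frac1n\mathbb Z^n$ is *$\mathcal U$-closed* if, for every $x\in R$ and every type in $\mathcal U$, at least one of the two successors (2) lies in $R$. Let $h_R(w)=\sup_{x\in R}w\cdot x$. The function $h_R$ is convex, while $\Phi_{\mathcal U}$ is concave. The next lemma says that the convex term prevails.

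**Lemma 3.2.** *Let $R\subseteq\frac1n\mathbb Z^n$ be nonempty, $\mathcal U$-closed, and bounded above in every coordinate. Then $h_R+\Phi_{\mathcal U}$ is convex on $\mathbb R^n_{\ge0}$.*

*Proof.* Write $h=h_R$ and $f=h+\Phi_{\mathcal U}$. The function $h$ is finite and convex on the orthant, so it is continuous on the interior. If all weights are positive, every set $\{x\in R:w\cdot x\ge t\}$ is finite, so the supremum defining $h(w)$ is attained.

*A tie produces a corner of $h$.* Let $w$ be positive, and suppose that $w\cdot v_S=0$ for some $\tau=\{S,\bar S\}\in\mathcal U$. Put $g=\gcd(|S|,n)$. Start at a maximizer $x$ of $w\cdot x$ in $R$, and repeatedly move to a successor for $\tau$ that lies in $R$. After $j$ moves, we are at $x+\gamma_jv_S$, where $\gamma_j\equiv j|S|/n\pmod1$. All of these points are maximizers.

For $0\le j<n/g$, the numbers $\gamma_j$ are distinct multiples of $g/n$. Two of them therefore differ by at least $(n/g-1)g/n=\ell_\tau$. Use one of the two corresponding points to bound $h(w+\varepsilon z)$ from below, and the other to bound $h(w-\varepsilon z)$. For every direction $z$ and every small $\varepsilon>0$, this gives

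$$h(w+\varepsilon z)+h(w-\varepsilon z)-2h(w)\ge\varepsilon\,\ell_\tau\,|z\cdot v_S|.\tag{3}$$

*Convexity in the interior.* Take a segment in the open orthant, with direction $z$, that lies in none of the hyperplanes $w\cdot v_S=0$ and meets no intersection of two of them. Between crossings, $\Phi_{\mathcal U}$ is linear, so $f$ is convex there. Now let $w$ be a crossing for a type $\tau=\{S,\bar S\}\in\mathcal U$. Since $\min\{w(S),w(\bar S)\}=\frac12(w([n])-|w\cdot v_S|)$, for small $\varepsilon$ we have

$$\Phi_{\mathcal U}(w+\varepsilon z)+\Phi_{\mathcal U}(w-\varepsilon z)-2\Phi_{\mathcal U}(w)=-\varepsilon\,\ell_\tau\,|z\cdot v_S|.$$

Adding (3) shows that the right derivative of $f$ at the crossing is at least its left derivative. Hence $f$ is convex on the segment.

Distinct types have non-parallel vectors $v_S$, so almost every pair of endpoints gives such a segment. By continuity, $f$ is convex on the open orthant.

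*The boundary.* For $w\ge0$ and any $x\in R$,

$$w\cdot x+\varepsilon\mathbf 1\cdot x\le h(w+\varepsilon\mathbf 1)\le h(w)+\varepsilon h(\mathbf 1).$$

So $f(w+\varepsilon\mathbf 1)\to f(w)$ as $\varepsilon\downarrow0$, and convexity extends to the closed orthant. ∎

We outline the rest of the argument before giving it. Writing $\bar w$ as the average of the unit vectors, Lemma 3.2 forces a deficit of $V_n$ on some agent. To turn this into a statement about her MMS, we want the instance to be padded for her. We cannot just begin with the padding, since majority decisions on it could build a surplus for everyone. Instead, we move the weights from $\bar w$ toward $e_i$, and insert each padding type at the point where it is a tie.

*Proof of the lower bounds in Theorem 3.1.* Fix an algorithm with finite loss against either share. By Lemma 2.1, its deficits are bounded above.

*Stage I: A potential that the adversary can maintain.*

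For $w$ in the probability simplex, let $F(w,M)=w\cdot D(M)+\Phi(w)$. The set $\{D(M'):M'\succeq M\}$ is $\mathcal T$-closed and contains $D(M)$. By Lemma 3.2, whenever $w=\sum_s\theta_sw^s$ is a convex combination of points of the simplex,

$$F(w,M)\le\sum_s\theta_s\sup_{M'\succeq M}F(w^s,M').\tag{4}$$

Take $M$ empty and $w=\sum_iw_ie_i$. Then (4) gives

$$\Phi(w)\le\sum_{i=1}^nw_i\sup_{M'}D_i(M').\tag{5}$$

With $w=\bar w$, this proves the lower bound of $V_n$ against the Random Dictator Share.

For $n\in\{3,4\}$, we have $V_3=\frac23$ and $V_4=\frac32$, so the claimed bound on $L_n$ is trivial. From now on, let $n\ge5$.

*Stage II: Weights at which padding is free.*

By (2), if $w(S)=\frac12$, then appending decisions of type $S$ does not change $F(w,\cdot)$, however they are decided. Define

$$p^i=\frac{\mathbf 1+(n-4)e_i}{2n-4},\qquad q^i=\frac{\mathbf 1+(n-2)e_i}{2n-2}.$$

Then $p^i(\{i,a\})=\frac12$ for every $a\ne i$, and $q^i(\{i\})=\frac12$. The points $\bar w,p^i,q^i,e_i$ are distinct and lie on a segment in this order. Hence there are $\theta,\theta'\in(0,1)$, independent of $i$, such that

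$$p^i=\theta\bar w+(1-\theta)q^i,\qquad q^i=\theta'p^i+(1-\theta')e_i.$$

Also, $\bar w=\frac1n\sum_ip^i$.

*Stage III: Concentrating the weight on one agent.*

Consider the following four suprema, all of which are finite:

$$\begin{aligned}
\alpha_0&=\sup\{F(\bar w,M): M\text{ is any instance}\},\\
\alpha_1&=\sup\{F(p^i,M):i\in[n],\ M\text{ is any instance}\},\\
\alpha_2&=\sup\{F(q^i,M):i\in[n],\ M\text{ is }i\text{-prepared}\},\\
\alpha_3&=\sup\{F(e_i,M):i\in[n],\ M\text{ is }i\text{-padded}\}.
\end{aligned}$$

The empty instance gives $\alpha_0\ge V_n$. Applying (4) to $\bar w=\frac1n\sum_ip^i$ gives $\alpha_0\le\alpha_1$.

Next, take any $i$ and $M$, and append $K$ decisions of each type $\{i,a\}$. This keeps $F(p^i,\cdot)$ unchanged and makes every further extension $i$-prepared. Applying (4) to the enlarged instance gives $F(p^i,M)\le\theta\alpha_0+(1-\theta)\alpha_2$. Therefore

$$\alpha_1\le\theta\alpha_0+(1-\theta)\alpha_2\le\theta\alpha_1+(1-\theta)\alpha_2,$$

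and so $\alpha_1\le\alpha_2$.

Finally, take any $i$ and any $i$-prepared $M$, and append $K$ decisions of type $\{i\}$. This keeps $F(q^i,\cdot)$ unchanged and makes every further extension $i$-padded. By (4),

$$\alpha_2\le\theta'\alpha_1+(1-\theta')\alpha_3\le\theta'\alpha_2+(1-\theta')\alpha_3,$$

and so $\alpha_2\le\alpha_3$.

We conclude that $\alpha_3\ge V_n$. Since $F(e_i,M)=D_i(M)$ is a multiple of $\frac1n$, the supremum $\alpha_3$ is attained. Thus there are an agent $i$ and an $i$-padded instance with $RDS_i-u_i\ge V_n$. By Lemma 2.2, on that instance $MMS_i-u_i\ge V_n-\frac{n-1}2$. ∎

### 3.3 Unequal Guarantees and Randomization

An algorithm might protect some agents better than others. Graceful sequences can reproduce any such arrangement, up to a polynomial error.

**Theorem 3.2.** *Let $B_1,\dots,B_n$ be real numbers. Suppose that a deterministic online algorithm guarantees $u_i\ge MMS_i-B_i$ for every agent $i$ on every instance. Then some graceful sequence guarantees*

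$$u_i\ge RDS_i-B_i-n^2\ge MMS_i-B_i-n^2$$

*for every agent $i$ on every instance.*

*Proof.* Put $B'_i=B_i+(n-1)^2$. By Lemma 2.1, the given algorithm always has $D_i\le B'_i$. By (5), $\Phi(w)\le w\cdot B'$ for every $w$ in the simplex.

Fix one side $S_\tau$ of each contested type. For $y\in[0,1]^{\mathcal T}$, let

$$G(y)=\sum_{\tau\in\mathcal T}\ell_\tau\big(y_\tau\mathbf 1_{S_\tau}+(1-y_\tau)\mathbf 1_{\bar S_\tau}\big).$$

Then $\min_yw\cdot G(y)=\Phi(w)$. By the minimax theorem,

$$\min_y\max_w\ w\cdot(G(y)-B')=\max_w\ \big(\Phi(w)-w\cdot B'\big)\le0,$$

where $w$ ranges over the simplex. So the polytope $\{y\in[0,1]^{\mathcal T}:G(y)\le B'\}$ is nonempty.

A vertex of this polytope has at most $n$ fractional coordinates. Rounding them gives $y\in\{0,1\}^{\mathcal T}$ with $G(y)\le B'+n\mathbf 1$. Favor $\bar S_\tau$ when $y_\tau=1$, and $S_\tau$ otherwise. By Lemma 3.1, the resulting oriented sequence has

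$$D_i\le G(y)_i\le B_i+(n-1)^2+n\le B_i+n^2.\qquad∎$$

Over an infinite stream, an exponential loss remains even if the algorithm tosses coins and the input does not react to it.

**Theorem 3.3.** *Let $n\ge4$ be even, and draw the columns independently and uniformly from those with exactly $n/2$ ones. For every randomized online algorithm, with probability one there are infinitely many prefixes on which some agent has*

$$MMS_i-u_i\ge\frac18\binom n{n/2}-(n-1)^2.$$

## 4 Memory Requirements

**Definition 4.1.** A *finite-state algorithm* has a finite set $Q$ of states, an initial state, and a map that sends the current state and column to a decision and a new state. Its *memory* is $\log_2|Q|$ bits.

This counts the information kept between decisions. It does not count the resources needed to evaluate the map.

**Theorem 4.1.**

1. *For every $n\ge3$, some finite-state algorithm with at most $n^2+n\log_2n$ bits of memory has loss at most $V_n+\delta_n$.*
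2. *Suppose that a finite-state algorithm for $n$ agents guarantees $u_i\ge MMS_i-o(m)$ for all agents, as the number $m$ of decisions tends to infinity. Then it has at least $(1-o(1))n^2$ bits of memory, where this $o(1)$ depends only on $n$ and tends to zero as $n\to\infty$.*

For the second part, we need the number of threshold functions.

**Fact 4.1 (Zuev 1989).** *The number $T_d$ of functions $\{\pm1\}^d\to\{\pm1\}$ of the form $\operatorname{sign}(a_0+\sum_ja_jx_j)$ satisfies $\log_2T_d=(1-o(1))d^2$.*

*Proof of Theorem 4.1.* For part 1, let $R$ be the set of all deficit vectors reached by the graceful sequence of Section 3.1. It contains $0$ and is $\mathcal T$-closed. By Lemma 3.1, $|R|\le(n2^n)^n$. The new algorithm stores only its current deficit vector. It follows every consensus, and on a contested column it picks a decision that keeps the vector in $R$. Every point of $R$ has all coordinates at most $V_n+\delta_n$, which proves the claim.

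For part 2, we first show that the deficits are bounded above. A run of the algorithm is a walk in its state graph, and each transition adds a fixed vector to $D$. No reachable cycle has a positive total in any coordinate $i$. Otherwise, repeating that cycle would make $D_i$ grow linearly in $m$, and by Lemma 2.1 so would $MMS_i-u_i$. Every walk decomposes into cycles and a simple path, and one transition raises $D_i$ by at most $1$. Hence $D_i\le|Q|$ always.

Now take positive weights $w$ with $w(S)\ne w(\bar S)$ for all $S$. The *weighted majority rule* of $w$ maps each column to the preference of its heavier side. Since the deficits lie in $\frac1n\mathbb Z^n$ and are bounded above, some instance $M_w$ maximizes $w\cdot D(M)$.

Consider the state of the algorithm after $M_w$, and any next column, with heavier side $S$. If the algorithm decided against $S$, then by (2) the quantity $w\cdot D$ would increase by $\frac{|S|}n\big(w(S)-w(\bar S)\big)>0$. This includes consensus columns, where $S=[n]$. An increase contradicts maximality. So in this state the algorithm answers every column according to the weighted majority rule of $w$. Different rules need different states, so $|Q|$ is at least the number $W_n$ of such rules.

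It remains to count them. Every threshold function of $n-1$ variables has a representation in which all of $a_0,\dots,a_{n-1}$ are nonzero and no signed sum of them vanishes. The function is then determined by the $n$ signs of the coefficients together with the weighted majority rule of $(|a_0|,\dots,|a_{n-1}|)$. Hence $T_{n-1}\le2^nW_n$, and Fact 4.1 gives $\log_2|Q|\ge(1-o(1))n^2$. ∎

## 5 Discussion

For additive guarantees over an unbounded stream, the failure of online algorithms found by Gafni and Golan has exponential size, and their graceful sequences are almost the best deterministic response to it. Using the whole history saves fewer than $n/2$ decisions out of roughly $2^{n-2}$. It does allow the memory to drop to about $n^2$ bits.

Our lower bounds concern long streams. A loss of $V_n$ needs at least $V_n$ decisions, and we give no explicit bound on the length of the hard instances. In particular, the results do not rule out good multiplicative approximations.

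Three questions remain. The first is the exact value of $L_n$ within the window of Theorem 3.1. The second is whether randomization against a fixed input can save the factor of order $\sqrt n$ that separates Theorems 3.1 and 3.3. The third is whether loss $V_n+\delta_n$ can be achieved with polynomial memory and polynomial time per decision together.

## A Missing Proofs for Section 2

*Proof of Lemma 2.1.* We round a vertex of a linear program, a standard device going back at least to Beck and Fiala (1981).

Allow fractional partitions, in which a fraction $x_{jb}\ge0$ of decision $j$ lies in bundle $b$ and $\sum_bx_{jb}=1$. Let $c(b,a)$ be the sum of $x_{jb}$ over the decisions $j$ on which $a$ agrees with $i$. Impose the $(n-1)^2$ equations

$$c(b,a)=c(b,n)+c(n,a)-c(n,n),\qquad1\le a,b<n.$$

The choice $x_{jb}=\frac1n$ satisfies them. They also hold trivially when $a=n$ or $b=n$. So for any solution, $\sum_bc(b,\sigma(b))$ is the same for all permutations $\sigma$. It therefore equals its average, which is $RDS_i$.

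The solutions form a polytope defined by nonnegativity and $m+(n-1)^2$ equations. A vertex has at most that many positive coordinates, so it splits at most $(n-1)^2$ decisions between bundles. Move each split decision entirely into one bundle. For every $\sigma$, this lowers the value by at most $1$ per split decision. ∎

*Proof of Lemma 2.2.* Write $A_a=A_i(a)$ and $c=c_i$. For $P\in\{0,\dots,n-1\}$, put $s_a=\lfloor(A_a-P)/n\rfloor$. Since $\sum_{P=0}^{n-1}\lfloor(A_a-P)/n\rfloor=A_a-(n-1)$, the average of $P+\sum_as_a$ over $P$ is

$$\frac{n-1}2+\sum_a\frac{A_a-(n-1)}n=RDS_i-\frac{n-1}2.$$

Fix a value of $P$ that achieves at least this average. Let $r_b=1$ for $b\le P$, and $r_b=0$ otherwise. It suffices to find a partition with $c(b,a)\ge r_b+s_a$ for all $a,b$. Every permutation then has value at least $P+\sum_as_a$.

For each $a$, the remainder $A_a-P-ns_a$ lies in $\{0,\dots,n-1\}$. We can therefore choose targets

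$$t(b,a)\in\{r_b+s_a,\ r_b+s_a+1\}\qquad\text{with}\qquad\sum_bt(b,a)=A_a.$$

They satisfy $|t(b,a)-A_a/n|\le2$.

Start from a partition that spreads each of the $2^{n-1}$ types, including consensus, as evenly as possible over the bundles. It has $|c(b,a)-A_a/n|\le2^{n-1}$. The errors $\Delta(b,a)=t(b,a)-c(b,a)$ are thus integers with $|\Delta(b,a)|\le2^n$ and $\sum_b\Delta(b,a)=0$.

A decision of type $\{i,a\}$ in bundle $b$ counts only toward $c(b,i)$ and $c(b,a)$. A decision of type $\{i\}$ counts only toward $c(b,i)$. In each bundle $b$, make the following changes:

- For every $a\ne i$, change the number of decisions of type $\{i,a\}$ by $\Delta(b,a)$.
- Change the number of decisions of type $\{i\}$ by $\Delta(b,i)-\sum_{a\ne i}\Delta(b,a)$.

For each type, the changes sum to zero over the bundles. Each change has absolute value at most $n2^n$, and every bundle started with at least $K/n=n2^n$ decisions of each of these types. The result is therefore a valid partition, and it has $c(b,a)=t(b,a)$ for all $a,b$. ∎

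## B Missing Proof for Section 3

*Proof of Theorem 3.3.* Let $\mathcal U$ be the set of even splits, and put $\beta=\Phi_{\mathcal U}(\bar w)=\frac18\binom n{n/2}$. By (2), the coordinates of $D$ always sum to zero on this input. Consider the finite set

$$Z=\Big\{x\in\tfrac1n\mathbb Z^n:\ \sum_ix_i=0,\ \max_ix_i<\beta\Big\}.$$

No nonempty $R\subseteq Z$ is $\mathcal U$-closed. Indeed, for such a set Lemma 3.2 would give

$$\beta=h_R(\bar w)+\Phi_{\mathcal U}(\bar w)\le\frac1n\sum_ih_R(e_i)<\beta.$$

We can therefore remove the points of $Z$ one at a time, in an order $x_1,\dots,x_N$, so that each $x_s$ has a type $\tau_s\in\mathcal U$ for which neither successor lies in $\{x_s,\dots,x_N\}$. If $D=x_s$ and the next column has type $\tau_s$, then $D$ either leaves $Z$ or moves to a point of smaller index, whatever the algorithm decides.

Each new column has a uniformly random type in $\mathcal U$, independent of the past. So, conditioned on any history, the probability that $D$ is outside $Z$ now or at some time in the next $N$ steps is at least $|\mathcal U|^{-N}$. It follows that almost surely $D$ is outside $Z$ infinitely often. At each such time, some agent has $D_i\ge\beta$, and Lemma 2.1 gives $MMS_i-u_i\ge\beta-(n-1)^2$. ∎
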